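\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\asto}{\xrightarrow{\mathrm{a.s.}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Xib}{\boldsymbol{\Xi}}
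\newcommand{\vb}{\mathbf{v}}
\newcommand{\y}{\mathbf{y}}

\begin{document}

\title{A Short Inductive Proof of the Eigenvalue Phase Transition in the Spiked Mixture Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint January 2027}{}
\maketitle

\begin{abstract}
In the spiked mixture model (SMM), each observation is a Gaussian multiple of one of $K$ signals, plus white Gaussian noise. Delacour and Van de Plas found the almost sure limits of the largest eigenvalues of its sample covariance matrix when $K$ is fixed, the correlations between the signals converge, and the dimension is asymptotically proportional to the sample size. We give a short proof of their theorem that needs no prior result on random matrices, not even the Mar\v{c}enko--Pastur law or the location of its edge. The question of whether an eigenvalue reaches a given level reduces to the same question for a matrix with a few rows fewer and an explicitly updated signal strength. Two inductions on this reduction give matching upper and lower bounds. The tools are textbook linear algebra and scalar Chernoff bounds. Subcritical, critical, supercritical and repeated spikes are all handled by the same argument.
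\end{abstract}

\section{Introduction}

The largest eigenvalues of a sample covariance matrix are a standard means of detecting structure in high-dimensional data. When the dimension is comparable to the number of observations, noise alone spreads the spectrum over an interval, according to the Mar\v{c}enko--Pastur (MP) law \cite{MP}. A low-rank signal produces an eigenvalue beyond this interval only if its strength exceeds a threshold. This is the Baik--Ben~Arous--P\'ech\'e phase transition \cite{BBP}.

The spiked mixture model (SMM) describes data in which each observation carries one of $K$ possibly correlated signals. For fixed $K$ and proportionally growing dimension and sample size, Delacour and Van de Plas \cite{DV} showed that its phase transition is determined by a $K\times K$ matrix formed from the limiting correlations, the energies and the mixture probabilities.

This paper proves their theorem by induction on the number of rows of the data matrix. Suppose we ask whether a signal of strength $u$, observed in Gaussian noise with aspect ratio $\gamma$, produces an eigenvalue of size at least $z$. The few rows that carry the signal already produce an eigenvalue close to $1+u$. If $1+u<z$, we eliminate these rows. What remains is again a signal in independent Gaussian noise, now of strength approximately
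\begin{equation}
\label{eq:map}
\varphi_z(u)=\frac{\gamma(1+u)}{z-1-u}.
\end{equation}
When this step is repeated, either the strength grows until it exceeds $z-1$, and the answer is yes, or it stays trapped below a fixed point until the rows run out, and the answer is no. The fixed-point equation $\varphi_z(u)=u$ reads $z=(1+u)(1+\gamma/u)$, which is the location of the outlier. The smallest $z$ for which it has a positive solution is $(1+\sqrt\gamma)^2$, which is the edge of the bulk.

Section~\ref{sec:model} states the model and the theorem, and Section~\ref{sec:proof} gives the proof. Appendix~\ref{app:conc} contains the Chernoff bounds, and Appendix~\ref{app:T} translates the limit into the $T$-transform notation of \cite{DV}. Appendix~\ref{app:rare} lets the energies and probabilities vary with the sample size.

\subsection{Related Works}

The proof in \cite{DV} follows the method of Benaych-Georges and Nadakuditi \cite{BGN11}. It writes the covariance matrix as a rank-$2K$ perturbation of a Wishart matrix, computes the limit of a $2K\times2K$ matrix of resolvent forms, counts the zeros of its determinant, and treats repeated eigenvalues by perturbation.

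A shorter route is to view the data matrix as a low-rank signal plus independent noise, as we do in Section~\ref{sec:prelude}. The limiting singular values of such matrices are known \cite[Theorem~2.8 and Section~3.1]{BGN12}, and the SMM theorem can be deduced from them. That deduction leaves the work to \cite{BGN12}, whose proof requires the MP law, the convergence of the norm of the noise \cite{Geman}, concentration of resolvent forms, a continuity lemma for zeros, and a separate argument for ties. The treatments of spiked covariance matrices in \cite{BS,Paul,Noiry} also rest on the Stieltjes transform of the limiting spectral law. Peng \cite{Peng} obtains upper bounds from Gaussian comparison, concentration of measure and nets, but his lower bounds still use the resolvent of the noise and its limiting spectral law. We use none of these results. Our contribution is the proof, and we make no claim to the limits themselves.

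The closest ideas come from the tridiagonal and bidiagonal models of Trotter \cite{Trotter} and Silverstein \cite{Silverstein}, in which Gaussian rows are exposed one after another by rotations. Bloemendal and Vir\'ag \cite{BV1,BV2} extended these models to spiked matrices, with a band form for several spikes, in order to study fluctuations near the threshold. Following Ram\'irez, Rider and Vir\'ag \cite{RRV}, they count eigenvalues through the explosions of a Riccati diffusion. The map \eqref{eq:map} is a discrete Riccati recursion, and the alternative between escape and trapping is a first-order counterpart of their criterion. Counting eigenvalues by inertia is also classical. The simplification here is that a single elimination step returns to the signal-plus-noise model itself. As a result, there is no band form to construct and no limiting operator to analyze.

\subsection{Notation}
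\begin{itemize}
\item The eigenvalues of a symmetric matrix $\M$ are $\lambda_1(\M)\ge\lambda_2(\M)\ge\cdots$. We write $\M\preceq\M'$ if $\M'-\M$ is positive semi-definite.
\item For any real matrix $\M$, $s_k(\M)$ is its $k$th largest \emph{squared} singular value. It is the $k$th eigenvalue of both $\M\tp\M$ and $\M\M\tp$, and is $0$ for $k>\operatorname{rank}\M$.
\item A \emph{noise matrix} has independent $\mathcal N(0,1/n)$ entries, where $n$ is always the sample size. Its law is unchanged by multiplication with a fixed orthogonal matrix.
\end{itemize}
Besides the singular value decomposition, we use three facts from linear algebra \cite{HJ}. The first two follow from the min--max principle.
\begin{itemize}
\item \emph{Monotonicity:} if $\M\preceq\M'$, then $\lambda_k(\M)\le\lambda_k(\M')$ for all $k$.
\item \emph{Weyl's inequality:} if $\operatorname{rank}\mathbf R<i$, then $s_i(\M+\mathbf R)\le s_1(\M)$.
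\item \emph{Sylvester's law of inertia:} if $\M$ is symmetric and $\Db$ is invertible, then $\M$ and $\Db\tp\M\Db$ have equally many nonnegative eigenvalues.
\end{itemize}

\section{The spiked mixture model and its phase transition}
\label{sec:model}

Fix $K\ge1$, energies $\beta_1,\dots,\beta_K\ge0$, and probabilities $\pi_1,\dots,\pi_K$ with sum $1$. The spikes $\vb_1,\dots,\vb_K\in\mathbb R^d$ are unit vectors with an arbitrary joint law. The observations are
\begin{equation}
\label{eq:model}
\y_j=\alpha_j\sqrt{\beta_{\kappa_j}}\,\vb_{\kappa_j}+\mathbf x_j,\qquad j=1,\dots,n,
\end{equation}
where $\Prob\{\kappa_j=k\}=\pi_k$, $\alpha_j\sim\mathcal N(0,1)$ and $\mathbf x_j\sim\mathcal N(\mathbf 0,\I_d)$. These variables are independent of each other and of the spikes. We let $n\to\infty$ with $d=d(n)$, and assume
\begin{equation}
\label{eq:regime}
d/n\to\gamma\in(0,\infty),\qquad \vb_k\cdot\vb_l\asto\theta_{k,l}\quad(1\le k,l\le K)
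\end{equation}
for constants $\theta_{k,l}$. The samples for different $n$ may be coupled in any way. Set
\[
\Sb_{d,n}=\frac1n\sum_{j=1}^n\y_j\y_j\tp,\qquad
\Lb=\Big(\theta_{k,l}\sqrt{\pi_k\pi_l\beta_k\beta_l}\Big)_{1\le k,l\le K},\qquad
\psi(u)=(1+u)\Big(1+\frac\gamma u\Big)\quad(u>0).
\]

\begin{theorem}[SMM phase transition {\cite[Theorem II.1]{DV}}]
\label{thm:main}
Assume \eqref{eq:model} and \eqref{eq:regime}. Put $\ell_i=\lambda_i(\Lb)$ for $i\le K$ and $\ell_i=0$ for $i>K$. For every fixed $i\ge1$,
\[
\lambda_i(\Sb_{d,n})\asto
\begin{cases}
\psi(\ell_i)=T^{-1}(1/\ell_i)&\text{if }\ell_i>\sqrt\gamma,\\
(1+\sqrt\gamma)^2&\text{otherwise.}
\end{cases}
\]
Here $T(z)=\int\frac{t}{z-t}\,d\mu_{\mathrm{MP}(\gamma)}(t)$ is the $T$-transform of the MP distribution.
\end{theorem}

For example, two equally likely spikes with energy $\beta$ and correlation $\theta\ge0$ give $\ell_{1,2}=\beta(1\pm\theta)/2$. At $\theta=0$ the matrix $\Lb$ has a repeated eigenvalue, and at $\theta=1$ it is singular. The proof treats these cases like any other.

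The equality $\psi(\ell)=T^{-1}(1/\ell)$ is the evaluation of an integral (Appendix~\ref{app:T}) and plays no part in the convergence proof. Since $\psi(u)=1+\gamma+u+\gamma/u$ decreases up to $u=\sqrt\gamma$ and increases afterwards, the limit in both cases of the theorem is $\rho(\ell_i)$, where $\rho$ is the continuous function
\begin{equation}
\label{eq:rho}
\rho(\ell):=\inf_{u>\ell}\psi(u)=\psi\big(\max(\ell,\sqrt\gamma)\big),\qquad\ell\ge0.
\end{equation}
The link between $\psi$ and the map \eqref{eq:map} is the identity
\begin{equation}
\label{eq:identity}
\gamma(1+u)-u(z-1-u)=u\big(\psi(u)-z\big),\qquad u>0.
\end{equation}

\section{Decomposition of the data matrix \& phase transition proof}
\label{sec:proof}

\subsection{Prelude (signal plus noise)}
\label{sec:prelude}

By \eqref{eq:model},
\[
\frac1{\sqrt n}\begin{bmatrix}\y_1&\cdots&\y_n\end{bmatrix}=\Pb_n+\X,\qquad
\Pb_n=\sum_{k=1}^K\vb_k\mathbf a_k\tp,\qquad
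(\mathbf a_k)_j=\sqrt{\beta_k/n}\;\alpha_j\mathbf 1_{\{\kappa_j=k\}},
\]
where $\X$ is a $d\times n$ noise matrix independent of $\Pb_n$. The weights $w_k:=\|\mathbf a_k\|_2^2$ satisfy $w_k\asto\pi_k\beta_k$ by the law of large numbers (Lemma~\ref{lem:weights}). The vectors $\mathbf a_k$ have disjoint supports, so $\Pb_n\Pb_n\tp=\M\M\tp$, where $\M$ has columns $\sqrt{w_k}\,\vb_k$. The $K\times K$ matrix $\M\tp\M$ has entries $\sqrt{w_kw_l}\;\vb_k\cdot\vb_l$ and converges almost surely to $\Lb$. Therefore, for every fixed $i$,
\begin{equation}
\label{eq:reduction}
\lambda_i(\Sb_{d,n})=s_i(\Pb_n+\X),\qquad\operatorname{rank}\Pb_n\le K,\qquad s_i(\Pb_n)\asto\ell_i.
\end{equation}

From now on, fix $i$, put $m=\max(K,i)$, and take $n\ge m$. A \emph{signal} is a matrix with $n$ columns and rank at most $m$. In a sum $\Pb+\X$, the matrix $\X$ is always a noise matrix of the same size as $\Pb$. We establish four facts.
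\begin{enumerate}
\item The rows that carry the signal can be split off from the remaining noise.
\item For the purpose of comparing an eigenvalue with a level $z$, these rows can be traded for a new signal added to the remaining noise.
\item If $z>\rho(\ell_i)$, repeating these two steps keeps the signal weak until no rows are left.
\item If $z<\rho(\ell_i)$, a bounded number of repetitions makes the signal strong enough to reach $z$.
\end{enumerate}
Facts 1 and 2 are proved in Section~\ref{sec:step}, Fact 3 in Section~\ref{sec:upper}, and Fact 4 in Section~\ref{sec:lower}. Section~\ref{sec:end} combines them.

\subsection{One elimination step}
\label{sec:step}

We need to know that boundedly many Gaussian vectors have a Gram matrix close to its mean. Fix $\eps\in(0,1)$. Let $\Vb$ be a deterministic $r\times n$ matrix with orthonormal rows, where $r\le m$. Let $\X_1$ and $\Xib$ be noise matrices of sizes $r\times n$ and $p\times m$, where $p\le(\gamma+1)n$. Each of the two bounds
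\begin{equation}
\label{eq:gram}
\big\|\Nb\Nb\tp-\I_{2r}\big\|_{\mathrm{op}}\le\eps\quad\text{for }\Nb=\begin{bmatrix}\Vb\\ \X_1\end{bmatrix},
\qquad\qquad
\Big\|\Xib\tp\Xib-\frac pn\I_m\Big\|_{\mathrm{op}}\le\eps
\end{equation}
fails with probability at most $\delta_n:=8m^2e^{-cn}$, where $c>0$ depends only on $m$, $\gamma$ and $\eps$. This is Chernoff's bound applied to each entry (Lemma~\ref{lem:gram}). Below, ``up to probability $\delta_n$'' means outside an event of probability at most $\delta_n$.

\begin{lemma}[Splitting off the signal]
\label{lem:split}
Let $\Pb$ be a deterministic signal with $p\ge1$ rows, and let $r=\min(m,p)$. Then
\[
(\Pb+\X)\tp(\Pb+\X)=\Hb+\Gb\tp\Gb,
\]
where $\Hb\succeq0$ has rank at most $m$ and $\Gb$ is a $(p-r)\times n$ noise matrix independent of $\Hb$. Up to probability $\delta_n$,
\[
(1-\eps)\big(1+s_k(\Pb)\big)\le\lambda_k(\Hb)\le(1+\eps)\big(1+s_k(\Pb)\big),\qquad k\le r.
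\]
\end{lemma}

\begin{proof}
The singular value decomposition gives a deterministic orthogonal matrix $\mathbf O$ such that
\[
\mathbf O\Pb=\begin{bmatrix}\Sig\Vb\\ \mathbf 0\end{bmatrix},\qquad
\mathbf O\X=:\begin{bmatrix}\X_1\\ \Gb\end{bmatrix},
\]
where $\Sig=\operatorname{Diag}\big(s_1(\Pb),\dots,s_r(\Pb)\big)^{1/2}$ and $\Vb$ has $r$ orthonormal rows. The blocks $\X_1$ and $\Gb$ are independent noise matrices. Put $\A=\Sig\Vb+\X_1$ and $\Hb=\A\tp\A$. Since $\A=\begin{bmatrix}\Sig&\I_r\end{bmatrix}\Nb$, the first bound in \eqref{eq:gram} gives
\[
(1-\eps)(\Sig^2+\I_r)\preceq\A\A\tp\preceq(1+\eps)(\Sig^2+\I_r).
\]
The claim follows by monotonicity, because $\lambda_k(\Hb)=\lambda_k(\A\A\tp)$ for $k\le r$.
\end{proof}

\begin{lemma}[Returning to signal plus noise]
\label{lem:return}
Let $\Hb\succeq0$ be a deterministic $n\times n$ matrix of rank at most $m$, and let $z>\lambda_1(\Hb)$. Let $\Gb$ be a $p\times n$ noise matrix with $1\le p\le(\gamma+1)n$. There is a random signal $\Pb'$ with $p$ rows, independent of $\Gb$, such that
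\begin{equation}
\label{eq:exact}
\Prob\big\{\lambda_k(\Hb+\Gb\tp\Gb)\ge z\big\}=\Prob\big\{s_k(\Pb'+\Gb)\ge z\big\},\qquad k\le m.
\end{equation}
Up to probability $\delta_n$,
\[
\Big(\frac pn-\eps\Big)\frac{\lambda_k(\Hb)}{z-\lambda_k(\Hb)}\le s_k(\Pb')\le\Big(\frac pn+\eps\Big)\frac{\lambda_k(\Hb)}{z-\lambda_k(\Hb)},\qquad k\le m.
\]
\end{lemma}

\begin{proof}
With $\Db=(\I-\Hb/z)^{-1/2}$ we have
\[
\Db\,(\Hb+\Gb\tp\Gb-z\I)\,\Db=(\Gb\Db)\tp(\Gb\Db)-z\I.
\]
By the law of inertia, $\lambda_k(\Hb+\Gb\tp\Gb)\ge z$ if and only if $s_k(\Gb\Db)\ge z$.

The matrix $\Db^2-\I=\Hb(z\I-\Hb)^{-1}$ is positive semi-definite of rank at most $m$, so it equals $\Bb\tp\Bb$ for some $m\times n$ matrix $\Bb$. Put $\Pb'=\Xib\Bb$, where $\Xib$ is a $p\times m$ noise matrix independent of $\Gb$. Both $\Gb\Db$ and $\Pb'+\Gb$ have independent $\mathcal N(\mathbf 0,\Db^2/n)$ rows. Hence they have the same law, which proves \eqref{eq:exact}.

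By the second bound in \eqref{eq:gram}, $(\Pb')\tp\Pb'=\Bb\tp\Xib\tp\Xib\Bb$ lies between $(p/n-\eps)\Bb\tp\Bb$ and $(p/n+\eps)\Bb\tp\Bb$. The $k$th eigenvalue of $\Bb\tp\Bb$ is $\lambda_k(\Hb)/(z-\lambda_k(\Hb))$, so monotonicity gives the last claim. (Its lower bound is trivial if $p/n\le\eps$.)
\end{proof}

For $p\approx\gamma n$, the two lemmas together remove $m$ rows and send a strength $u$ first to about $1+u$ and then to about $\varphi_z(u)$.

\subsection{Upper bound on the extreme eigenvalues}
\label{sec:upper}

\begin{proposition}
\label{prop:upper}
Let $\ell\ge0$ and $z>\rho(\ell)$. There is an $\eps\in(0,1)$ such that, for all large $n$, every deterministic signal $\Pb$ with $d$ rows and $s_i(\Pb)\le\ell$ satisfies $\Prob\{s_i(\Pb+\X)\ge z\}\le2d\,\delta_n$.
\end{proposition}

\begin{proof}
Removing the $i-1$ leading terms of the singular value decomposition of $\Pb$ leaves a signal with $s_1\le\ell$. By Weyl's inequality, it is therefore enough to treat $s_1$ in place of $s_i$.

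Choose $u>\ell$ with $\psi(u)<z$. Then $1+u<z$, and $\varphi_z(u)<u$ by \eqref{eq:identity}. So we can fix $\eps\in(0,1)$ with
\[
t:=(1+\eps)(1+u)<z,\qquad(\gamma+2\eps)\,\frac t{z-t}\le u.
\]
Take $n$ so large that $d\le(\gamma+\eps)n$. For $1\le p\le d$, let $f(p)$ be the supremum of $\Prob\{s_1(\Pb+\X)\ge z\}$ over deterministic signals with $p$ rows and $s_1(\Pb)\le u$.

For such a signal, Lemma~\ref{lem:split} gives $\lambda_1(\Hb)\le t<z$ up to probability $\delta_n$. If $p\le m$, the block $\Gb$ is empty, and so $f(p)\le\delta_n$. If $p>m$, condition on a value of $\Hb$ with $\lambda_1(\Hb)\le t$ and apply Lemma~\ref{lem:return}. The new signal $\Pb'$ has $p-m$ rows, and $s_1(\Pb')\le(\gamma+2\eps)t/(z-t)\le u$ up to probability $\delta_n$. Conditioning on $\Pb'$ in \eqref{eq:exact}, we obtain
\[
f(p)\le f(p-m)+2\delta_n.
\]
By induction, $f(d)\le2d\,\delta_n$.
\end{proof}

\subsection{Lower bound on the extreme eigenvalues}
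\label{sec:lower}

\begin{proposition}
\label{prop:lower}
Let $\ell\ge0$ and $0<z<\rho(\ell)$. There is an $\eps\in(0,1)$ such that, for all large $n$, every deterministic signal $\Pb$ with $d$ rows and $s_i(\Pb)\ge\ell$ satisfies $\Prob\{s_i(\Pb+\X)<z\}\le2d\,\delta_n$.
\end{proposition}

\begin{proof}
We have $\gamma(1+u)>u(z-1-u)$ for every $u\ge\ell$. This is clear for $u=0$, and follows from \eqref{eq:rho} and \eqref{eq:identity} for $u>0$. By compactness, we can fix $0<\eps<\min(1,\gamma)/2$ such that
\begin{equation}
\label{eq:gain}
(\gamma-2\eps)\,t\ge(u+\eps)(z-t)\qquad\text{whenever }\ell\le u\le2z\text{ and }t=(1-\eps)(1+u).
\end{equation}
Put $u_j=\ell+j\eps$ and $t_j=(1-\eps)(1+u_j)$. Let $J\ge0$ be the first index with $t_J\ge z$; it does not depend on $n$. For $j<J$ we have $u_j<2t_j<2z$, so \eqref{eq:gain} applies to $(u_j,t_j)$.

Take $n$ so large that $d\le(\gamma+1)n$ and $d-Jm\ge(\gamma-\eps)n\ge m$. For $0\le j\le J$, let $g_j$ be the supremum of $\Prob\{s_i(\Pb+\X)<z\}$ over deterministic signals with $d-jm$ rows and $s_i(\Pb)\ge u_j$.

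For such a signal, Lemma~\ref{lem:split} gives $\lambda_i(\Hb)\ge t_j$ up to probability $\delta_n$. Since $s_i(\Pb+\X)\ge\lambda_i(\Hb)$ and $t_J\ge z$, it follows that $g_J\le\delta_n$.

If $j<J$, condition on a value of $\Hb$ with $\lambda_i(\Hb)\ge t_j$. Replace each eigenvalue $\lambda$ of $\Hb$ by $\min(\lambda,t_j)$, keeping the eigenvectors. By monotonicity, this can only increase the probability that $\lambda_i(\Hb+\Gb\tp\Gb)<z$. Now $\lambda_1(\Hb)=\lambda_i(\Hb)=t_j<z$, so Lemma~\ref{lem:return} applies. The new signal $\Pb'$ has $d-(j+1)m$ rows and, up to probability $\delta_n$,
\[
s_i(\Pb')\ge(\gamma-2\eps)\,\frac{t_j}{z-t_j}\ge u_{j+1}
\]
by \eqref{eq:gain}. Taking complements in \eqref{eq:exact} and conditioning on $\Pb'$, we obtain $g_j\le g_{j+1}+2\delta_n$. Hence $g_0\le(2J+1)\delta_n\le2d\,\delta_n$.
\end{proof}

\subsection{Almost sure convergence}
\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
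Fix $h\in(0,1)$, and put $\ell^-=\max(\ell_i-h,0)$ and $\ell^+=\ell_i+h$. Condition on $\Pb_n$, which is independent of $\X$. By Propositions~\ref{prop:upper} and~\ref{prop:lower}, the events
\[
\Big\{\ell^-\le s_i(\Pb_n)\le\ell^+\ \text{ and }\ s_i(\Pb_n+\X)\notin\big[\rho(\ell^-)-h,\ \rho(\ell^+)+h\big]\Big\}
\]
have probabilities that are exponentially small in $n$. By the Borel--Cantelli lemma, almost surely only finitely many of them occur. By \eqref{eq:reduction}, the condition on $s_i(\Pb_n)$ almost surely holds for all large $n$. Thus, almost surely,
\[
\rho(\ell^-)-h\le\lambda_i(\Sb_{d,n})\le\rho(\ell^+)+h\qquad\text{for all large }n.
\]
Let $h\to0$ along a sequence. Since $\rho$ is continuous, $\lambda_i(\Sb_{d,n})\asto\rho(\ell_i)$.
\end{proof}

\section{Conclusion}

The SMM phase transition follows from the fact that a low-rank signal in white Gaussian noise keeps this form, in law, when the rows carrying the signal are eliminated at a level $z$ above their own spectrum. The outlier locations, the threshold $\sqrt\gamma$ and the edge $(1+\sqrt\gamma)^2$ all come from the scalar map \eqref{eq:map}. Each index $i$ is treated through the single number $s_i(\Pb_n)$, which is why multiplicities need no attention. The mixture structure enters only through \eqref{eq:reduction}. Both lemmas of Section~\ref{sec:step} use that the noise is Gaussian, as it is in the SMM.

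\appendices

\section{Concentration bounds}
\label{app:conc}

\begin{lemma}
\label{lem:gram}
Each bound in \eqref{eq:gram} fails with probability at most $8m^2e^{-cn}$, where $c=\eps^2/\big(32(\gamma+1)m^2\big)$.
\end{lemma}

\begin{proof}
Put $C=\gamma+1$, and let $g,g'$ be independent standard Gaussian variables. Each entry of $\Nb\Nb\tp-\I_{2r}$ or $\Xib\tp\Xib-(p/n)\I_m$ is either zero or distributed as $n^{-1}(\xi_1+\dots+\xi_q)$, where $q\le Cn$ and the $\xi_j$ are independent copies of one of $g$, $gg'$ and $g^2-1$. The moment generating functions of these three variables are $e^{\tau^2/2}$, $(1-\tau^2)^{-1/2}$ and $e^{-\tau}(1-2\tau)^{-1/2}$. Each is at most $e^{2\tau^2}$ for $|\tau|\le1/4$. For $0<x\le1$, Chernoff's bound with $\tau=\pm x/(4C)$ shows that an entry exceeds $x$ in absolute value with probability at most $2e^{-nx^2/(8C)}$. Take $x=\eps/(2m)$. There are at most $4m^2$ entries, and the operator norm is at most $2m$ times the largest absolute value of an entry.
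\end{proof}

\begin{lemma}
\label{lem:weights}
For $0<x\le1$, the weights $w_k=\frac{\beta_k}n\sum_{j=1}^n\alpha_j^2\mathbf 1_{\{\kappa_j=k\}}$ satisfy
\[
\Prob\big\{|w_k-\pi_k\beta_k|>x\,\pi_k\beta_k\big\}\le2e^{-n\pi_kx^2/12}.
\]
In particular, $w_k\asto\pi_k\beta_k$ when $\pi_k$ and $\beta_k$ are fixed.
\end{lemma}

\begin{proof}
For $|\tau|\le1/4$,
\[
\E\exp\big(\tau\alpha_j^2\mathbf 1_{\{\kappa_j=k\}}\big)=1+\pi_k\big((1-2\tau)^{-1/2}-1\big)\le\exp\big(\pi_k(\tau+3\tau^2)\big).
\]
Chernoff's bound with $\tau=\pm x/6$ gives the inequality. The convergence follows from the Borel--Cantelli lemma if $\pi_k>0$. If $\pi_k=0$, then $w_k=0$ almost surely.
\end{proof}

\section{Computation of the \texorpdfstring{$T$}{T}-transform}
\label{app:T}

Let $a=(1-\sqrt\gamma)^2$ and $b=(1+\sqrt\gamma)^2$. The measure $\mu_{\mathrm{MP}(\gamma)}$ has density $\sqrt{(b-t)(t-a)}/(2\pi\gamma t)$ on $[a,b]$. For $\gamma>1$ it also has an atom at $0$, which does not contribute to $T$. Let $\ell>\sqrt\gamma$ and $q=\sqrt\gamma/\ell<1$. Substituting $t=1+\gamma+2\sqrt\gamma\cos\omega$ gives $\psi(\ell)-t=\ell(1-2q\cos\omega+q^2)$, and therefore
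\[
T(\psi(\ell))=\frac2{\pi\ell}\int_0^\pi\frac{\sin^2\omega}{1-2q\cos\omega+q^2}\,d\omega
=\frac2{\pi\ell}\sum_{k\ge1}q^{k-1}\int_0^\pi\sin\omega\,\sin k\omega\,d\omega=\frac1\ell.
\]
Moreover, $\psi(\ell)-b=(\ell-\sqrt\gamma)^2/\ell$ for all $\ell>0$, and $\psi$ is a bijection from $(\sqrt\gamma,\infty)$ to $(b,\infty)$. Hence $T$ is invertible on $(b,\infty)$, with $T^{-1}(x)=\psi(1/x)=(1+1/x)(1+\gamma x)$ for $0<x<1/\sqrt\gamma$. This is the form used in \cite{DV}.

\section{Rare and intense subpopulations}
\label{app:rare}

Appendix C of \cite{DV} works out an example with two asymptotically orthogonal spikes, one of which has diverging energy and is seen in a polynomially growing but vanishing fraction of the observations. The proof above covers this example, as well as any fixed number of correlated spikes of this kind.

\begin{corollary}
Assume \eqref{eq:model} and \eqref{eq:regime} with $K$ fixed, but let $\pi_k$ and $\beta_k$ depend on $n$. Suppose that $\pi_k\beta_k\to\eta_k\in[0,\infty)$ and $n\pi_k/\log n\to\infty$ for every $k$. Then the conclusion of Theorem~\ref{thm:main} holds with $\Lb_{k,l}=\theta_{k,l}\sqrt{\eta_k\eta_l}$.
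\end{corollary}

\begin{proof}
For each fixed $x$, the bound in Lemma~\ref{lem:weights} is summable in $n$. Thus $w_k\asto\eta_k$, and \eqref{eq:reduction} holds with the stated $\Lb$. The rest of Section~\ref{sec:proof} does not involve $\pi_k$ or $\beta_k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{MP}
V.~A. Mar\v{c}enko and L.~A. Pastur, ``Distribution of eigenvalues for some sets of random matrices,'' \emph{Math. USSR-Sb.}, vol.~1, pp.~457--483, 1967.

\bibitem{BBP}
J.~Baik, G.~Ben~Arous, and S.~P\'ech\'e, ``Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices,'' \emph{Ann. Probab.}, vol.~33, pp.~1643--1697, 2005.

\bibitem{DV}
P.-L. Delacour and R.~Van~de~Plas, ``Phase transition of eigenvalues of covariances from the spiked mixture model in high-dimensional regimes,'' arXiv:2607.12667, 2026.

\bibitem{BGN11}
F.~Benaych-Georges and R.~R. Nadakuditi, ``The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices,'' \emph{Adv. Math.}, vol.~227, pp.~494--521, 2011.

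\bibitem{BGN12}
F.~Benaych-Georges and R.~R. Nadakuditi, ``The singular values and vectors of low rank perturbations of large rectangular random matrices,'' \emph{J. Multivariate Anal.}, vol.~111, pp.~120--135, 2012. arXiv:1103.2221.

\bibitem{Geman}
S.~Geman, ``A limit theorem for the norm of random matrices,'' \emph{Ann. Probab.}, vol.~8, pp.~252--261, 1980.

\bibitem{BS}
J.~Baik and J.~W. Silverstein, ``Eigenvalues of large sample covariance matrices of spiked population models,'' \emph{J. Multivariate Anal.}, vol.~97, pp.~1382--1408, 2006.

\bibitem{Paul}
D.~Paul, ``Asymptotics of sample eigenstructure for a large dimensional spiked covariance model,'' \emph{Statist. Sinica}, vol.~17, pp.~1617--1642, 2007.

\bibitem{Noiry}
N.~Noiry, ``Spectral measures of spiked random matrices,'' arXiv:1903.11731, 2019.

\bibitem{Peng}
M.~Peng, ``Eigenvalues of deformed random matrices,'' arXiv:1205.0572, 2012.

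\bibitem{Trotter}
H.~F. Trotter, ``Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szeg\H{o},'' \emph{Adv. Math.}, vol.~54, pp.~67--82, 1984.

\bibitem{Silverstein}
J.~W. Silverstein, ``The smallest eigenvalue of a large dimensional Wishart matrix,'' \emph{Ann. Probab.}, vol.~13, pp.~1364--1368, 1985.

\bibitem{BV1}
A.~Bloemendal and B.~Vir\'ag, ``Limits of spiked random matrices I,'' \emph{Probab. Theory Related Fields}, vol.~156, pp.~795--825, 2013.

\bibitem{BV2}
A.~Bloemendal and B.~Vir\'ag, ``Limits of spiked random matrices II,'' \emph{Ann. Probab.}, vol.~44, pp.~2726--2769, 2016.

\bibitem{RRV}
J.~A. Ram\'irez, B.~Rider, and B.~Vir\'ag, ``Beta ensembles, stochastic Airy spectrum, and a diffusion,'' \emph{J. Amer. Math. Soc.}, vol.~24, pp.~919--944, 2011.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2013.

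\end{thebibliography}

\end{document}
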